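\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Voting over Separators: Sharp Sample Complexity for\\ Junction Tree Based Graphical Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a Gaussian graphical model records which of its $p$ variables are conditionally dependent. We study the estimation of this graph when non-adjacent vertices can be separated by $s$ vertices, and every edge has partial correlation at least $\rho$ in magnitude given any $\eta\ge s$ or fewer other variables. Degrees and condition numbers are unrestricted. Vats and Nowak bounded the sample complexity for a junction tree with two clusters, with a term $\eta\rho^{-2}\log p_k$ for a cluster of size $p_k$. We prove three results. First, a weighted vote over candidate separators reduces the factor $\eta$ to $(\eta+1)/(\eta-s+1)$, at an additive cost of $2\eta$ observations. Second, this holds for arbitrary junction trees, including trees updated during estimation, and the logarithm involves only the size of the region being estimated and $s$. Third, the bounds are sharp at both extremes. The minimax sample complexity is of order $s+\rho^{-2}\log p$ when $\eta\ge(1+c)s$ for a fixed $c>0$, and of order $s\rho^{-2}\log(p/s)$ when $\eta=s$ and $p/s$ is large.
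\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_p)$ be a centered Gaussian vector with positive definite covariance $\Sigma$. Its graph $G^*$ has vertex set $V=\{1,\ldots,p\}$ and an edge $(i,j)$ whenever $(\Sigma^{-1})_{ij}\ne0$. In undirected graphical model selection (UGMS), we must recover $G^*$ from $n$ independent copies of $X$. When $G^*$ has small separators, the standard method is the PC-Algorithm. It removes a pair $(i,j)$ once it finds a set $S$ of size at most $\eta$ for which the estimate of the partial correlation $\rho_{ij|S}$ is small.

Vats and Nowak \cite{VN} combined this algorithm with a junction tree. Suppose $V$ is partitioned into $V_1,T,V_2$, where $T$ separates $V_1$ from $V_2$ and $|T|<\eta$. Assuming faithfulness and a bound $|\rho_{ij|S}|\le M<1$, their main theorem gives consistency when
\begin{equation}\label{eq:VN}
n=\Omega\left(\max\left\{\rho_0^{-2}|T|\log p,\ \rho_1^{-2}\eta\log p_1,\ \rho_2^{-2}\eta\log p_2,\ \rho_T^{-2}\eta\log p_T\right\}\right).
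\end{equation}
Here $p_k=|V_k\cup T|$, and $p_T$ counts $T$ together with its neighbors. The numbers $\rho_1,\rho_2,\rho_T$ are the smallest partial correlations of edges in the three parts, and $\rho_0$ governs a screening step. The factor $\eta$ comes from a union bound over conditioning sets. Because of it, \eqref{eq:VN} meets the necessary conditions in \cite{VN} only when $\eta$ is constant.

\begin{quotation}
\noindent\textbf{The question we address:} \textit{For graphs with small separators and arbitrary degrees, when must the separator size multiply $\rho^{-2}\log p$, and how does the answer localize over a junction tree?}
\end{quotation}

The parameter $\eta$ has two roles in \eqref{eq:VN}. It bounds the size of the separators, and it is the size of the conditioning sets up to which edges must remain visible. We keep $\eta$ for the second role and write $s\le\eta$ for the first. The answer depends on the difference $\eta-s$.

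\subsection{Overview of the Method}

The PC-Algorithm loses an edge if even one of about $p^\eta$ tests is unlucky. We let the candidate separators vote. Half of the data selects the voters, and the other half determines their votes. A true edge then survives because each single test is reliable, however many voters there are.

The difficulty is to remove a non-edge $(i,j)$, since many false separators may be selected. Suppose a candidate leaves exactly $t$ disjoint paths between $i$ and $j$. To be selected, it must hide a true edge on each path, and this has probability exponentially small in $nt\rho^2$. By Menger's theorem, it is also only $t$ vertices short of a true separator. We can therefore charge each false candidate to a true one, and show that false voters are a small \emph{fraction} of the electorate. The difference $\eta-s$ provides room for the added vertices.

\subsection{Advantages of Voting}

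\noindent\textbf{Smaller Sample Complexity:} Theorem~\ref{thm:main} replaces the factor $\eta$ in \eqref{eq:VN} by
\[
\gamma=\frac{\eta+1}{\eta-s+1}.
\]
This factor is never more than $s+1$, and it is less than $2$ when $\eta\ge2s$. Only edges need to have large partial correlations. We use neither full faithfulness nor the bound $M$, and the algorithm does not need to know the edge strengths.

\medskip\noindent\textbf{Arbitrary Junction Trees:} The theorem allows any number of clusters and allows the tree to be recomputed as edges are removed, a case left open in \cite{VN}. It also replaces $\log p_T$ by $\log\eta$, so the neighborhood of $T$ may be arbitrarily large.

\medskip\noindent\textbf{Optimality:} For a single cluster, Corollary~\ref{cor:minimax} determines the minimax sample complexity up to constants when $\eta\ge(1+c)s$ and when $\eta=s$. In the second case the factor $s$ is necessary. We prove this with a new family of models built from a linear code.

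\subsection{Related Work}

The high-dimensional analysis of the PC-Algorithm goes back to Kalisch and B\"uhlmann \cite{KB}. Anandkumar et al.\ \cite{ATHW} treat walk-summable models with small local separators. Soh and Tatikonda \cite{ST} treat unfaithful models with separators of size $K$, with sample sizes that scale as $K\log p$. The optimal rate $\rho^{-2}\log p$ is known for poly-forests, where conditioning on one variable is enough; see Gao et al.\ \cite{GWA}. Korhonen et al.\ \cite{KFP} relate connectivity to the size and number of tests when the tests are exact.

A second line of work assumes a maximum degree $d$ and a lower bound $\kappa$ on the partial correlation of an edge given all other variables. Wang et al.\ \cite{WWR} show that order $\kappa^{-2}\log p$ observations are necessary. Misra et al.\ \cite{MVL} achieve $d\kappa^{-2}\log p$, and Kelner et al.\ \cite{KKMM} achieve $\kappa^{-2}\log p$ for attractive models. In our setting both $d$ and $\kappa^{-2}$ can be of order $p$ (Remark~\ref{rem:hubs}). We know of no earlier bound that removes the factor $\eta$ for general graphs with small separators, and of no lower bound that contains the product $s\rho^{-2}\log(p/s)$.

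Several of our tools are borrowed. Balancing the number of supports with $t$ errors against the signal they lose is standard in sparse regression \cite{Wai,KKMM}. Checking a separator through the components of a graph of conditional dependences appears in \cite{ST}. We also use sample splitting \cite{WR}, exponential weights on model size \cite{LB}, and the cut covering theorem of Kratsch and Wahlstr\"om \cite{KW}. Our lower bound encodes subset sums by Vandermonde-type dependencies, a device from complexity theory \cite{Kha,Var}.

\subsection{Paper Organization}
\begin{itemize}\itemsep0pt
\item Section~\ref{sec:prelim} fixes notation and introduces the test statistic.
\item Section~\ref{sec:vote} describes the voting algorithm for one subproblem.
\item Section~\ref{sec:theory} states the upper bound for junction trees and the lower bounds.
\item Section~\ref{sec:summary} lists what remains open. All proofs are in the appendices.
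\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Separators and Junction Trees}

We write $G[A]$ for an induced subgraph, $G-S$ for the graph with the vertices in $S$ removed, and $K_A$ for the complete graph on $A$. A set $S$ that contains neither $i$ nor $j$ \emph{separates} them if it meets every path between them. Separation in $G^*$, or in any supergraph of $G^*$, implies conditional independence \cite{Lau}. By Menger's theorem, the minimum size of a separator of two non-adjacent vertices equals the maximum number of internally disjoint paths between them.

A \emph{junction tree} of a graph $H$ is a tree of vertex sets, called clusters. Every vertex and every edge of $H$ lies in some cluster, and the clusters that contain a given vertex form a subtree.

\subsection{A Statistic for Several Edges}

For a vertex $c$ and disjoint sets $D,U$ that do not contain $c$, let
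\[
I(c;D\mid U)=\log\frac{\Var(X_c\mid X_U)}{\Var(X_c\mid X_{U\cup D})}.
\]
The empirical version $\hI$ replaces each conditional variance by the residual sum of squares of least squares regression without intercept. If $D=\{d_1,\ldots,d_k\}$, then telescoping gives
\begin{equation}\label{eq:chain}
I(c;D\mid U)=\sum_{l=1}^k-\log\left(1-\rho^2_{cd_l|U\cup\{d_1,\ldots,d_{l-1}\}}\right).
\end{equation}

\begin{definition}[Star list]
A \emph{star} $(c,D)$ consists of a center $c$ and a nonempty set $D\not\ni c$ of leaves. Its \emph{pairs} are $(c,d)$ for $d\in D$. A \emph{star list} $\pi=((c_1,D_1),\ldots,(c_k,D_k))$ is a nonempty sequence of vertex-disjoint stars, and its size is $|\pi|=\sum_l|D_l|$. For a set $S$ that avoids these stars, let $U_l$ consist of $S$ and the vertices of the first $l-1$ stars. Put
\[
I(\pi\mid S)=\sum_l I(c_l;D_l\mid U_l),\qquad \hI(\pi\mid S)=\sum_l\hI(c_l;D_l\mid U_l).
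\]
\end{definition}

A list is determined by the sequence of its pairs, so there are at most $w^{2t}$ lists of size $t$ on $w$ vertices.

\begin{lemma}\label{lem:mgf}
Let $\hI$ be computed from $\nu+\eta+1$ observations, where $\nu\ge1$, and let $|S|+2|\pi|\le\eta+2$.
\begin{enumerate}[(i)]\itemsep0pt
\item $\E\exp(-\nu\hI(\pi\mid S))\le\exp(-\nu I(\pi\mid S)/4)$.
\item If $I(\pi\mid S)=0$, then $\E\exp(\nu\hI(\pi\mid S)/4)\le2^{|\pi|}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:mgf}.\end{proof}

\section{The Voting Algorithm for UGMS}\label{sec:vote}

\subsection{Subproblems}

A \emph{subproblem} $(H,L,W)$ consists of a known graph $H\supseteq G^*$, a set $W$ of $w\ge2$ vertices whose data may be used, and a set $L\subseteq E(H[W])$ of pairs to be decided. Let $H^+$ be the result of solving it correctly, that is, $H$ with the pairs in $L\setminus E(G^*)$ removed. The \emph{strength} of the subproblem at order $\eta$ is
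\begin{equation}\label{eq:rho}
\rho=\min\left\{|\rho_{ij|S}|:(i,j)\in L\cap E(G^*),\ S\subseteq W\setminus\{i,j\},\ |S|\le\eta\right\},
\end{equation}
with $\rho=1$ if $L$ contains no true edge.

Define a known graph $F$ on $W$ by joining two vertices if some path of $H$ between them uses no edge of $L$ and has no interior vertex in $W$. Let $\Gamma$ be $F$ together with the edges $L\cap E(G^*)$. Cutting a path of $H^+$ at its visits to $W$ gives a walk in $\Gamma$, and every walk in $\Gamma$ expands to a walk in $H^+$. Hence
\begin{equation}\label{eq:gamma}
S\subseteq W\text{ separates two vertices of $W$ in $\Gamma$ if and only if it separates them in $H^+$.}
\end{equation}
Since $G^*\subseteq H^+$, separation in $\Gamma$ implies conditional independence.

\subsection{Description of the Algorithm}

The parameters are integers $0\le s\le\eta$ and an error level $\delta\in(0,1)$. If $s>w-2$, we first replace $s$ by $w-2$. Let $h=\lfloor(\eta-s)/3\rfloor$. A \emph{candidate} for $(i,j)$ is a set $S\subseteq W\setminus\{i,j\}$ with $s\le|S|\le s+h$. Let $\mathcal N$ be the number of candidates for one pair, and put
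\begin{equation}\label{eq:par}
\nu=\lfloor n/2\rfloor-\eta-1,\quad \epsilon=\frac{\delta}{10w^2},\quad \ell=\log\frac{2w^2}{\epsilon},\quad \tau=\frac{4\ell}{\nu},\quad \lambda=\epsilon\,\mathcal N^{-1/(h+1)}.
\end{equation}
The \emph{weight} of a candidate $S$ is $\lambda^{|S|-s}$.

\medskip
\noindent\textbf{Algorithm $\Vote$.} Take two disjoint sets of $\lfloor n/2\rfloor$ observations, and denote their statistics by $\hI$ and $\hI'$. For each $(i,j)\in L$, do the following.
\begin{enumerate}[Step 1.]\itemsep1pt
\item For each candidate $S$, add to $F-S$ every pair $(a,b)\in L$ outside $S$ with $\hI(a;\{b\}\mid S)>\tau$. Let $A_S$ be the component of $i$ in this graph, and let $B_S=W\setminus(S\cup A_S)$. Call a star list \emph{crossing} if each of its pairs has one end in $A_S$ and the other in $B_S$.
\item \emph{Accept} $S$ if $j\in B_S$ and $\hI(\pi\mid S)\le|\pi|\tau$ for every crossing list with $|\pi|\le h+1$.
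\item An accepted $S$ votes for deletion if $\hI'(i;\{j\}\mid S)\le\tau$. Delete $(i,j)$ if these votes carry more than half of the total accepted weight. Otherwise keep it.
\end{enumerate}

\begin{proposition}\label{prop:vote}
Suppose that the strength $\rho$ in \eqref{eq:rho} is positive and
\begin{equation}\label{eq:n}
n\ge2\eta+3+\frac1{\rho^2}\left(50\log\frac{20w^4}{\delta}+\frac{24}{\eta-s+1}\log\binom ws\right).
\end{equation}
With probability at least $1-\delta$, $\Vote$ keeps every pair in $L\cap E(G^*)$ and deletes every pair in $L$ that is separated in $H^+$ by at most $s$ vertices of $W$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:vote}.\end{proof}

\subsection{Reducing the Search Set}

The pairs in $L$ often lie in a small region $R$, while their separators are spread over a large set $W$. Most of $W$ can then be discarded in advance.

\begin{lemma}\label{lem:cover}
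Let $R\subseteq W$ contain both ends of every pair in $L$. There is a set $W'$, determined by $(H,L,W,R,s)$, with $R\subseteq W'\subseteq W$ and $|W'|=O(|R|^3(s+1)^3)$, that has the following property. Any two vertices of $R$ that are separated in $H^+$ by at most $s$ vertices of $W$ are also separated in $H^+$ by at most $s$ vertices of $W'$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\section{Theoretical Analysis of Junction Tree Based Voting}\label{sec:theory}

We describe the junction tree framework by a \emph{schedule}. It starts from a graph $H_1\supseteq G^*$. At stage $a$ it selects a region $R_a$, a search set $W_a\supseteq R_a$, a nonempty set $L_a\subseteq E(H_a[R_a])$ of undecided pairs, and parameters $s_a\le\eta_a$ and $\delta_a$. These may be any deterministic functions of the earlier decisions. We reduce $W_a$ by Lemma~\ref{lem:cover}, run $\Vote$, and remove the deleted pairs to obtain $H_{a+1}$. When every edge of $H_1$ has been decided, the current graph is the estimate $\widehat G$. All stages use the same $n$ observations.

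Visiting the regions of a region graph, and recomputing the junction tree after each row as in \cite[Algorithm 3]{VN}, is one such schedule.

\subsection{Assumptions}

The \emph{ideal run} of a schedule is the non-random sequence of stages that results when every decision is correct. We assume the following for each stage of the ideal run.
\begin{enumerate}[({B}1)]
\item \textbf{Separator size:} Every pair in $L_a\setminus E(G^*)$ is separated in $H_{a+1}$ by at most $s_a$ vertices of $W_a$.
\item \textbf{Edge strength:} The strength $\rho_a$ of $(H_a,L_a,W_a)$ at order $\eta_a$ is positive.
\end{enumerate}
Corollary~\ref{cor:tree} derives (B1) from a condition on $G^*$ and the junction tree alone.

\subsection{Theoretical Result and Analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds under (B1) and (B2). If every stage $a$ of the ideal run satisfies
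\begin{equation}\label{eq:main}
n\ge2\eta_a+\frac{C}{\rho_a^2}\left(\frac{\eta_a+1}{\eta_a-s_a+1}\,\log(|R_a|+s_a)+\log\frac1{\delta_a}\right),
\end{equation}
then $P(\widehat G\ne G^*)\le\sum_a\delta_a$, where the sum is over the ideal run.
\end{theorem}

\begin{corollary}\label{cor:tree}
Fix a rooted junction tree of a graph $H\supseteq G^*$, with clusters $R_a$, in which adjacent clusters share at most $t$ vertices. Suppose every non-adjacent pair of $G^*$ has a separator of size at most $s^*$ in $G^*$. Visit children before parents. Let $L_a$ consist of the edges of $H$ whose highest cluster is $R_a$, and let $W_a$ be the union of $R_a$ and its descendants. Then (B1) holds with $s_a=s^*+t$, so Theorem~\ref{thm:main} applies for all $\eta_a\ge s^*+t$ that satisfy (B2).
\end{corollary}
\begin{proof}See Appendix~\ref{app:main} for both statements.\end{proof}

\begin{remark}[Two Clusters]
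In the setting of \eqref{eq:VN}, start from $H_1=K_{V_1\cup T}\cup K_{V_2\cup T}$. At stages $k=1,2$, take $R_k=W_k=V_k\cup T$ and decide the pairs that are not inside $T$. At stage 3, decide the pairs in $R_3=T$, with $W_3$ equal to $T$ and its neighbors. These are the subproblems of \cite{VN}. The strengths $\rho_1,\rho_2$ are those in \eqref{eq:VN}, and $\rho_3\ge\min\{\rho_0,\rho_T\}$ for faithful models. Under (B1), the error probability is at most $\delta$ once
\begin{equation}\label{eq:two}
n=\Omega\left(\eta+\gamma\max\left\{\rho_1^{-2}\log\frac{p_1}\delta,\ \rho_2^{-2}\log\frac{p_2}\delta,\ \rho_3^{-2}\log\frac\eta\delta\right\}\right).
\end{equation}
\end{remark}

\begin{remark}[Local Separators]
The proof in \cite{VN} also needs separators that lie inside the search sets. This does not follow from the existence of separators in $V$. For example, let $V_1$ consist of $i$, $j$ and $\eta-1\ge4$ common neighbors, and let $|T|=4$. Join $i$ to two vertices of $T$, join $j$ to the other two, and join the single vertex of $V_2$ to all of $T$. Every non-adjacent pair has a separator of size at most $\eta$, but $(i,j)$ has none inside $V_1\cup T$.

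Assumption (B1) makes this requirement explicit. At stages 1 and 2 it also treats $T$ as a clique. This changes nothing if each $G^*[V_k]$ has a component adjacent to all of $T$, and in general it costs at most $|T|$ further separator vertices.
\end{remark}

\begin{remark}[Screening]
The subproblems of \cite{VN} take $V_1,V_2,T$ as inputs, and so does \eqref{eq:two}. With these inputs no screening is needed. To screen, apply Proposition~\ref{prop:vote} to separate observations, with $H=K_V$, $L=E(K_V)$, $W=V$ and $s=|T|$. With high probability the output contains $G^*$ and has no edge between $V_1$ and $V_2$. At order $|T|$ this gives the first term of \eqref{eq:VN}, with the minimum in $\rho_0$ taken over edges only. At order $2|T|$, with the corresponding strength, the factor $|T|$ disappears.
\end{remark}

\begin{remark}[Graphs with Hubs]\label{rem:hubs}
Let $s\ge2$ hub variables have precision matrix $\mathrm{Id}+\mathbf1\mathbf1^\top/s$. Let each of the other $p-s>2s$ variables be $s^{-1/2}$ times the sum of the hubs, plus independent standard noise. The hubs separate all non-adjacent pairs. Given $u$ non-hubs and any set of hubs, the remaining hubs have precision matrix $\mathrm{Id}+(u+1)\mathbf1\mathbf1^\top/s$. Inverting it shows that, for $s\le\eta\le2s$,
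\[
\frac{1}{\sqrt{2s}\,(\eta+2)}\le\rho\le\frac{2}{\sqrt{2s}\,(\eta+2)}.
\]
The PC bound is thus of order $s^4\log p$, while Theorem~\ref{thm:main} with $\eta=2s$ gives $s^3\log p$. Here $d=p-1$ and $\kappa^{-2}=p+1$, so the degree-based bound of \cite{MVL} is of order $p^2\log p$.
\end{remark}

\begin{remark}[Computational Complexity]
Given $F$ and the two sample covariance matrices, $\Vote$ uses $w^{s+3h+O(1)}\le w^{\eta+O(1)}$ arithmetic operations. This matches the worst case of the PC-Algorithm at order $\eta$ up to a fixed power of $w$.
\end{remark}

\subsection{Necessary Conditions}

Let $\mathcal C(p,s,\eta,\rho)$ be the class of centered nondegenerate Gaussian laws on $\R^p$ in which every non-adjacent pair has a separator of size at most $s$, and $|\rho_{ij|S}|\ge\rho$ for all edges $(i,j)$ and all $S\subseteq V\setminus\{i,j\}$ with $|S|\le\eta$. Let $n^*$ be the smallest $n$ for which some estimator of $G^*$ has error probability at most $1/4$ throughout this class.

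\begin{theorem}\label{thm:lower}
Let $0<\rho\le1/10$, $1\le s\le\eta$ and $p\ge s+3$.
\begin{enumerate}[(i)]\itemsep0pt
\item $n^*\ge\max\{s,\ \tfrac14\rho^{-2}\log p\}$.
\item If $\eta=s\ge4$ and $p\ge2^{13}s$, then $n^*\ge c_0\,s\rho^{-2}\log(p/s)$ for an absolute constant $c_0>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, if $\eta\ge(1+c)s$ for some $c>0$, then $n^*=\Theta(s+\rho^{-2}\log p)$, with constants that depend only on $c$. Under the conditions of part (ii), $n^*=\Theta(s\rho^{-2}\log(p/s))$.
\end{corollary}
\begin{proof}
For the upper bounds, apply Proposition~\ref{prop:vote} to $(K_V,E(K_V),V)$ at order $\min\{\eta,2s\}$, and use $\log\binom ps\le s\log(ep/s)$.
\end{proof}

\section{Summary and Future Work}\label{sec:summary}

If edges remain visible under conditioning sets that are a constant factor larger than the separators, then the separator size enters the sample complexity only additively. This holds region by region on any junction tree. Without such a margin, the separator size enters as a factor for every estimator.

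Two questions remain open. We have no lower bound that matches the factor $\gamma$ when $0<\eta-s=o(s)$. Also, the models behind Theorem~\ref{thm:lower}(ii) have some partial correlations close to $\pm1$. They do not rule out a better rate at $\eta=s$ under the additional assumption $|\rho_{ij|S}|\le M<1$ of \cite{VN}, with $M$ fixed.

\appendix

\section{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

Condition on the data columns indexed by a set $U$, and project the other columns onto the orthogonal complement of their span. In an orthonormal basis of that complement, we obtain $m=\nu+\eta+1-|U|$ independent centered Gaussian observations. Their covariance is the conditional covariance given $X_U$, whatever the values of the conditioned columns. Thus $\hI(c;D\mid U)$ is independent of those columns, and it is distributed as an unconditional statistic computed from $m$ observations.

The first $l-1$ terms of $\hI(\pi\mid S)$ are functions of the columns in $U_l$. The terms are therefore independent, and it suffices to treat one star $(c,D)$ with $U=U_l$. We have $|U|+|D|\le|S|+2|\pi|-1\le\eta+1$, so $m\ge\nu+|D|$.

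\smallskip\noindent\textbf{Part (ii).} If $I=0$, then $e^{-\hI}$ has the law $\mathrm{Beta}((m-|D|)/2,|D|/2)$. This is the law of a product of independent $\mathrm{Beta}((m-k)/2,1/2)$ variables, $k=1,\ldots,|D|$. Each factor is stochastically larger than a $\mathrm{Beta}(\nu/2,1)$ variable, whose moment of order $-\nu/4$ equals $2$.

\smallskip\noindent\textbf{Part (i).} Since $\hI\ge0$, we may assume $I>0$. Write $e^{-I}=1-r^2$, where $r\in(0,1)$ is the correlation between $X_c$ and its best linear predictor from $X_D$ under the conditional law. Let $x,y\in\R^m$ be the observations of these two variables, and let $\hat r=|\ip xy|/(\|x\|\|y\|)$. Regression on all of $X_D$ fits at least as well as regression on one linear combination, so $e^{-\hI}\le1-\hat r^2$.

After rescaling $x$ and $y$, which does not change $\hat r$, their density is
\[
\frac{(1-r^2)^{m/2}}{(2\pi)^m}e^{-(\|x\|^2+\|y\|^2-2r\ip xy)/2}\le\frac{(1-r^2)^{m/2}}{(2\pi)^m}e^{-(1-r\hat r)(\|x\|^2+\|y\|^2)/2}.
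\]
The function $\hat r$ is constant along rays of $\R^{2m}$. Integrating along rays gives
\[
\E(1-\hat r^2)^m\le(1-r^2)^{m/2}\ \E_0\left(\frac{1-\hat r^2}{1-r\hat r}\right)^m,
\]
where $\E_0$ refers to the standard Gaussian law. Next,
\[
-\log(1-r\hat r)=\sum_{k\ge1}\frac{r^k\hat r^k}{k}\le\sum_{k\ge1}\frac{r^{2k}/4+\hat r^{2k}}k=-\tfrac14\log(1-r^2)-\log(1-\hat r^2).
\]
The ratio inside $\E_0$ is therefore at most $(1-r^2)^{-1/4}$, and $\E e^{-m\hI}\le e^{-mI/4}$. Jensen's inequality for the power $\nu/m\le1$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:vote}}\label{app:vote}

\noindent\textbf{Tail bounds.} We have $\mathcal N\le\binom wsw^h$, $h+1\ge(\eta-s+1)/3$, and $\ell=\log(20w^4/\delta)\ge4\log w$. Since $\nu\ge(n-2\eta-3)/2$, condition \eqref{eq:n} implies
\[
\nu\rho^2\ge24\ell+\frac{4\log\mathcal N}{h+1}.
\]
Put $q=\epsilon\lambda/w$, so that $q\le\lambda\le\epsilon\le1/40$. Then
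\[
e^{4\ell-\nu\rho^2/4}\le e^{-2\ell}\mathcal N^{-1/(h+1)}=\frac{\epsilon\lambda}{4w^4}\le\frac q{w^2}.
\]

Let $S$ be a candidate and $\pi$ a fixed list in $W\setminus S$ of size $t\le h+1$. Then $|S|+2t\le s+3h+2\le\eta+2$, so Lemma~\ref{lem:mgf} applies. Call $\pi$ an \emph{edge list} if all its pairs lie in $L\cap E(G^*)$. For an edge list, \eqref{eq:chain} gives $I(\pi\mid S)\ge t\rho^2$, because every conditioning set in the expansion has size at most $|S|+2t-2\le\eta$. By Markov's inequality,
\begin{align}
P\big(\hI(\pi\mid S)\le t\tau\big)&\le(q/w^2)^t&&\text{if $\pi$ is an edge list},\label{eq:alt}\\
P\big(\hI(\pi\mid S)>t\tau\big)&\le(2e^{-\ell})^t=(\epsilon/w^2)^t&&\text{if }I(\pi\mid S)=0.\label{eq:null}
\end{align}
The same bounds hold for $\hI'$. We show that each pair covered by the proposition is decided wrongly with probability at most $14\epsilon$. There are at most $w^2/2$ pairs and $7w^2\epsilon\le\delta$, so this is enough.

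\medskip\noindent\textbf{Case 1: $(i,j)\in L\cap E(G^*)$.} Condition on the first half of the data, which fixes the accepted sets. If there are none, the pair is kept. Otherwise each accepted set votes for deletion with probability at most $\epsilon$, by \eqref{eq:alt}. By Markov's inequality, these votes carry more than half of the weight with probability at most $2\epsilon$.

\medskip\noindent\textbf{Case 2: at most $s$ vertices of $W$ separate $i$ and $j$ in $H^+$.} Call a candidate \emph{true} if it separates $i$ and $j$ in $\Gamma$, and \emph{false} otherwise. Let $Z$ be the total weight of the true candidates. By \eqref{eq:gamma} there is a separator in $\Gamma$ of size at most $s$. Enlarging it to size $s$ shows that $Z\ge1$.

Let $Z_1$ be the weight of the true candidates that are not accepted or do not vote for deletion. Let $Z_2$ be the weight of the false candidates that are accepted. The votes for deletion weigh at least $Z-Z_1$, and the other votes weigh at most $Z_1+Z_2$. The pair is therefore deleted if $Z_1+Z_2<Z/2$. By Markov's inequality, it suffices to prove
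\begin{equation}\label{eq:goal}
\E Z_1\le4\epsilon Z,\qquad \E Z_2\le3\epsilon Z.
\end{equation}

\emph{True candidates.} Fix a true $S$. Let $A$ be the component of $i$ in $\Gamma-S$, and let $B=W\setminus(S\cup A)$. Every superset of $S$ separates the remaining vertices of $A$ from those of $B$. Hence each list whose pairs all join $A$ to $B$ has $I(\pi\mid S)=0$. By \eqref{eq:alt} and \eqref{eq:null}, the following statements all hold except with probability $q+\sum_{t\ge1}\epsilon^t+\epsilon\le4\epsilon$:
\begin{itemize}\itemsep0pt
\item $\hI(a;\{b\}\mid S)>\tau$ for every $(a,b)\in L\cap E(G^*)$ outside $S$;
\item $\hI(\pi\mid S)\le|\pi|\tau$ for every list of size at most $h+1$ whose pairs join $A$ to $B$;
\item $\hI'(i;\{j\}\mid S)\le\tau$.
\end{itemize}
The first statement gives $A\subseteq A_S$. The second, applied to lists of size one, gives $A_S\subseteq A$. Thus $S$ is accepted and votes for deletion. This proves the first half of \eqref{eq:goal}.

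\emph{False candidates.} For a false $S$, let $t(S)\ge1$ be the maximum number of internally disjoint paths from $i$ to $j$ in $\Gamma-S$. We claim that
\begin{equation}\label{eq:paths}
P(S\text{ is accepted})\le q^t\qquad\text{for }1\le t\le\min\{t(S),h+1\}.
\end{equation}
Fix $t$ such paths. If $S$ is accepted, each path contains an edge between $A_S$ and $B_S$; choose one on each path. No edge of $F$ joins $A_S$ to $B_S$, so the chosen edges lie in $L\cap E(G^*)$. Two of them can meet only at $i$ or $j$, and none equals $(i,j)$, since $i$ and $j$ are not adjacent in $\Gamma$. They therefore form vertex-disjoint stars: at most one centered at $i$, at most one centered at $j$, and single edges. By Step 2, the resulting edge list has $\hI(\pi\mid S)\le t\tau$. A union bound over the at most $w^{2t}$ edge lists of size $t$, with \eqref{eq:alt}, proves \eqref{eq:paths}.

First consider the false sets with $|S|+t(S)\le s+h$. By Menger's theorem, each is contained in a true candidate $S'$ with $|S'|=|S|+t(S)$. For a given $S'$ and a given value $t$ of $t(S)$, there are at most $w^t$ such sets $S$. Their contribution to $\E Z_2$ is at most
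\[
\sum_{S'\text{ true}}\ \sum_{t\ge1}w^t\lambda^{|S'|-t-s}q^t=Z\sum_{t\ge1}\epsilon^t\le2\epsilon Z.
\]
Any other false set has size $s+u$ with $0\le u\le h$ and $t(S)\ge h+1-u$. By \eqref{eq:paths}, it contributes at most
\[
\lambda^uq^{h+1-u}\le\lambda^{h+1}\le\epsilon/\mathcal N.
\]
Together these sets contribute at most $\epsilon\le\epsilon Z$. This proves the second half of \eqref{eq:goal}. \qed

\section{Proofs of Lemma~\ref{lem:cover}, Theorem~\ref{thm:main} and Corollary~\ref{cor:tree}}\label{app:main}

We use the following result of Kratsch and Wahlstr\"om \cite[Corollary 1 of the arXiv version]{KW}. For every directed graph $G$ and set $\mathcal X$ of terminals, there is a set $\mathcal Z$ of $O(|\mathcal X|^3)$ vertices such that, for all $\mathcal X_0,\mathcal X_1,\mathcal X_2\subseteq\mathcal X$, the set $\mathcal Z$ contains a minimum $(\mathcal X_1,\mathcal X_2)$-vertex cut of $G-\mathcal X_0$. Cuts may contain terminals. For an undirected graph, orient each edge both ways.

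\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Form $F'$ from $F$ by replacing every vertex of $R$ with $s+1$ copies, which inherit its adjacencies. Apply the result above to $F'$, with the copies as terminals, and put $W'=R\cup(\mathcal Z\cap(W\setminus R))$.

By \eqref{eq:gamma} we may work in $\Gamma$. Suppose $S\subseteq W$ separates $i,j\in R$ and $|S|\le s$. Let $R^0=R\cap S$, let $R^1$ be the part of $R$ in the component of $i$ in $\Gamma-S$, and let $R^2$ be the rest of $R$. Remove the copies of $R^0$ from $F'$. Then $S\setminus R$ cuts the copies of $R^1$ from the copies of $R^2$. Hence $\mathcal Z$ contains such a cut $S''$ with $|S''|\le|S\setminus R|$. Put $S'=R^0\cup(S''\cap(W\setminus R))$, so that $S'\subseteq W'\setminus\{i,j\}$ and $|S'|\le s$.

Suppose there is a path from $i$ to $j$ in $\Gamma-S'$. It has a subpath from $R^1$ to $R^2$ with no interior vertex in $R$. This subpath is not a single edge, since $\Gamma$ has no edge between $R^1$ and $R^2$. It thus uses no pair of $L$, and lies in $F$. Each of its ends has a copy outside $S''$, so it lifts to a path of $F'$ that avoids $S''$ and the copies of $R^0$. This is a contradiction.
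\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider stage $a$ of the ideal run, whose inputs are not random. By Lemma~\ref{lem:cover}, passing from $W_a$ to $W_a'$ preserves (B1), and it cannot decrease the strength. Since $|R_a|\ge2$, the size $w=|W_a'|$ satisfies $\log w=O(\log(|R_a|+s_a))$. Moreover,
\[
\log w+\frac{1}{\eta_a-s+1}\log\binom w{s}\le\frac{\eta_a+1}{\eta_a-s_a+1}\log w\qquad\text{for }s=\min\{s_a,w-2\}.
\]
For a large enough $C$, \eqref{eq:main} therefore implies \eqref{eq:n}, and $\Vote$ errs on these inputs with probability at most $\delta_a$.

By a union bound, with probability at least $1-\sum_a\delta_a$ it is correct on the inputs of every ideal stage. On this event, induction on $a$ shows that the actual run coincides with the ideal run. Hence $\widehat G=G^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
Let $T_a$ be the intersection of $R_a$ with its parent, and let $T_a=\emptyset$ at the root. Take $(i,j)\in L_a\setminus E(G^*)$. One end, say $i$, is not in $T_a$. Let $S^*$ separate $i$ and $j$ in $G^*$ with $|S^*|\le s^*$, and put $S=((S^*\cap W_a)\cup T_a)\setminus\{j\}$.

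A vertex of $W_a\setminus T_a$ occurs only in $R_a$ and its descendants. Every edge of $H_{a+1}$ at such a vertex has therefore been decided, and is an edge of $G^*[W_a]$. Follow a path from $i$ to $j$ in $H_{a+1}-S$. By induction, all its vertices before $j$ lie in $W_a\setminus T_a$. It is then a path of $G^*$ that avoids $S^*$, which is impossible.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Fano's inequality in the following form. Suppose $K$ laws with distinct graphs each have Kullback--Leibler divergence at most $\Delta$ from one fixed law. Then error probability at most $1/4$ on all of them requires
\begin{equation}\label{eq:fano}
n\Delta\ge\tfrac34\log K-\log2.
\end{equation}
Models with fewer than $p$ variables are padded with independent standard normal variables.

We view centered Gaussian variables as vectors, with covariance as the inner product. Let $E_U$ be the span of the variables in $U$. Then $|\rho_{ab|U}|$ is the cosine of the angle between the lines $E_{U\cup\{a\}}\cap E_U^\perp$ and $E_{U\cup\{b\}}\cap E_U^\perp$. Limits of partial correlations can thus be read from limits of these subspaces. We also use the fact that a $u$-dimensional subspace converges to the span of $u$ linearly independent vectors if it contains vectors that converge to them.

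\subsection{Proof of Part (i)}

The logarithmic bound is the standard one \cite{WWR}. Take the $\binom p2\ge p$ models in which one pair has correlation $\rho$ and the covariance is otherwise the identity. Each has divergence $-\frac12\log(1-\rho^2)\le\rho^2$ from the standard Gaussian law. Since $p\ge4$, \eqref{eq:fano} gives $n\rho^2\ge\frac14\log p$.

Now let $n\le s$. Let $Z_1,\ldots,Z_s$ be independent standard normal variables, and put
\[
X_k=\sum_{j=1}^s\varepsilon^jk^jZ_j\quad(k\le s),\qquad Y_l=\ip{\beta_l}X+\sigma N_l\quad(l=1,2).
\]
The noise $(N_1,N_2)$ is independent of $X$ and has precision matrix $J=\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$, with $\theta\in\{0,\frac12\}$. The parameters $\beta_1,\beta_2$ are drawn once, independently and uniformly from $[1,2]^s$. The pair $(Y_1,Y_2)$ is an edge exactly when $\theta=\frac12$.

First let $\sigma=0$, and consider the coefficients of the $s+2$ variables on $(\varepsilon^jZ_j)_{j\le s}$. A minor formed from any $u\le s$ variables and the first $u$ coefficients is a polynomial in $(\beta_1,\beta_2)$. It is not the zero polynomial, because a suitable $(\beta_1,\beta_2)\in\R^{2s}$ makes the last two rows the Vandermonde rows for $k=s+1,s+2$. Almost surely, then, the span of any $u\le s$ variables has dimension $u$ and tends to $\operatorname{span}(Z_1,\ldots,Z_u)$ as $\varepsilon\to0$. So all partial correlations of order less than $s$ tend to $1$ in magnitude. Fix $\varepsilon$ so that they all exceed $1/2$ in magnitude with probability at least $0.95$. They are continuous at $\sigma=0$.

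The partial correlations of order $s$ are, up to sign, the normalized entries of the precision matrix. As $\sigma\to0$, their magnitudes tend to the cosines, in the inner product $J$, between the vectors $(\beta_{1k},\beta_{2k})$, $(1,0)$ and $(0,1)$. These cosines are at least $1/6$, except for $(Y_1,Y_2)$ when $\theta=0$. That pair is separated by $X_1,\ldots,X_s$. Hence, for small $\sigma$, both models lie in $\mathcal C(p,s,\eta,\rho)$ with probability at least $0.9$. An estimator with error at most $1/4$ would give a test of $\theta$ whose two error probabilities sum to at most $0.7$.

However, the $n\times s$ data matrix $\mathbf X$ has rank $n$ almost surely. Given $\mathbf X$, the vector $(\mathbf X\beta_1,\mathbf X\beta_2)$ thus has a density on $\R^{2n}$. Translation is continuous in $L^1$, so as $\sigma\to0$ the law of the data converges in total variation to a limit that does not depend on $\theta$. This is a contradiction. \qed

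\subsection{A Linear Code}

Let $\eta\ge4$, $m=\lfloor\eta/2\rfloor$, and let $Q\ge2^{12}$ be an integer.

\begin{lemma}\label{lem:code}
There are a set $P$ with $|P|\le\eta Q$, a subspace $\mathcal K\subseteq\R^P$, and a vector $b\in\R^P$ with the following properties.
\begin{enumerate}[(a)]\itemsep0pt
\item Every nonzero $\omega\in\mathcal K$ with $|\supp\omega|\le\eta+1$ has $|\supp\omega|=\eta$ and $\ip b\omega\ne0$. We call such a vector a \emph{word} if $\ip b\omega=1$.
\item The nonzero entries of a word are positive, and their squares lie in $[0.9/\eta,1.1/\eta]$.
\item There is a set $\mathcal B$ of at least $Q^{m/4}$ words such that $|\supp\beta\cap\supp\omega|\le\eta/2$ for every $\beta\in\mathcal B$ and every word $\omega\ne\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a grid with $m$ rows and $Q$ columns. A \emph{transversal} contains one point from each row. Let $v\le2^mQ^{m/2}$ be the number of transversals that differ from a given one in at most $m/2$ rows. Give each point $k$ an independent uniform label $t_k\in\{1,\ldots,2v\}$. Call a transversal \emph{isolated} if no other transversal within this distance has the same label sum. This happens with probability at least $1/2$, so we can fix labels for which at least $Q^m/2$ transversals are isolated. The sums take at most $2mv$ values. Some value $t^*$ is therefore shared by at least
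\[
\frac{Q^m}{4mv}\ge\frac{Q^{m/2}}{8^m}\ge Q^{m/4}
\]
isolated transversals. Let $P_0$ be their union. Two points of $P_0$ in the same row have different labels, since exchanging them would otherwise contradict isolation.

Let $y_g=(m+1)^g$. For $k\in P_0$ in row $g$, put $x_k=y_g+\theta t_k$, and let $x^*=\sum_gy_g+\theta t^*$. For small $\theta>0$ the $x_k$ are distinct. By uniqueness of expansions in base $m+1$, an $m$-subset $U\subseteq P_0$ then has $\sum_{k\in U}x_k=x^*$ if and only if it is a transversal with label sum $t^*$.

For $z\in\R^{P_0}$, let $\phi(z)=\sum_kz_kx_k^{m-1}$, and define
\[
\mathcal K_0=\Big\{z:\ \sum_kz_kx_k^l=0\text{ for }0\le l\le m-2,\quad\sum_kz_kx_k^m=x^*\phi(z)\Big\}.
\]
If $z\in\mathcal K_0$ is nonzero and $\phi(z)=0$, then $z$ annihilates all polynomials of degree at most $m$, so $|\supp z|\ge m+2$.

Suppose instead that $\phi(z)=1$ and $U=\supp z$ has at most $m$ points. The first $m-1$ constraints hold exactly when $|U|=m$ and $z$ is the vector of divided difference weights,
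\[
z_k=\prod_{l\in U\setminus\{k\}}(x_k-x_l)^{-1}\qquad(k\in U).
\]
These weights satisfy $\sum_kz_kx_k^m=\sum_{k\in U}x_k$. The last constraint thus holds exactly when $U$ is a transversal with label sum $t^*$. As $\theta\to0$, the weight in row $g$ tends to $1/\mu_g$, where $\mu_g=\prod_{g'\ne g}(y_g-y_{g'})$.

Put $z_k'=\mu_gz_k/\sqrt\eta$ for $k$ in row $g$. Let $\mathcal K$ be the image of $\mathcal K_0$ under the injective linear map
\[
z\mapsto(z',z')\quad\text{if }\eta=2m,\qquad z\mapsto\big(z',z',\phi(z)/\sqrt\eta\big)\quad\text{if }\eta=2m+1.
\]
Let $P$ index the coordinates of the image, and let $b$ represent $\phi$ on it.

If the image of $z\ne0$ has at most $\eta+1$ nonzero entries, then $|\supp z|\le m+1$, so $\phi(z)\ne0$. For either parity of $\eta$, counting the entries again gives $|\supp z|\le m$. This proves (a). All nonzero entries of words tend to $\eta^{-1/2}$, so (b) holds for small $\theta$. Let $\mathcal B$ consist of the words of the isolated transversals with sum $t^*$. Each of these agrees with any other transversal of sum $t^*$ in at most $(m-1)/2$ rows. The corresponding supports share at most $m\le\eta/2$ points, which proves (c).
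\end{proof}

For words $\omega,\omega'$ and $\beta\in\mathcal B\setminus\{\omega\}$, the lemma gives
\begin{equation}\label{eq:words}
0.9\le\|\omega\|^2\le1.1,\qquad\ip\omega{\omega'}\ge0,\qquad\ip\beta\omega\le0.55.
\end{equation}
A set of at most $\eta+1$ points supports at most one word, since the difference of two words would violate (a). Call such a set \emph{free} if it supports none.

\subsection{Proof of Part (ii)}

\noindent\textbf{The models.} Apply Lemma~\ref{lem:code} with $\eta=s$ and $Q=\lfloor(p-1)/\eta\rfloor\ge p/(2\eta)\ge2^{12}$. A free set $U$ supports no nonzero vector of $\mathcal K$, so the restriction map $\mathcal K^\perp\to\R^U$ is onto. Hence, for generic $a_1,\ldots,a_{\eta+1}\in\mathcal K^\perp$, the restrictions of $a_1,\ldots,a_{|U|}$ form a basis of $\R^U$ for every free $U$. Fix such vectors.

Let $Z_1,\ldots,Z_{\eta+1}$, $N=(N_k)_{k\in P}$ and $N_0$ be independent standard normal variables. For $\varepsilon>0$, put
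\[
\alpha_j=\varepsilon^{-(\eta+1-j)},\qquad\Lambda_j=\varepsilon^{-(2\eta+1)(\eta+2-j)},\qquad\sigma=\frac1{10\rho}\ge1.
\]
For $\beta\in\mathcal B$, define the nondegenerate Gaussian vector $(X,Y)$ by
\[
\Xi=\sum_{j=1}^{\eta+1}\alpha_jZ_j,\qquad X=\sum_{j=1}^{\eta+1}\Lambda_jZ_ja_j+\Xi\,b+N,\qquad Y=\ip\beta X+\sigma N_0.
\]
Every word $\omega$ satisfies
\begin{equation}\label{eq:relation}
\ip\omega X=\Xi+\ip\omega N.
\end{equation}
The law of $X$ does not depend on $\beta$. The divergence between the models for $\beta$ and $\beta'$ is therefore
\begin{equation}\label{eq:KL}
\frac{\E\ip{\beta-\beta'}X^2}{2\sigma^2}=\frac{\|\beta-\beta'\|^2}{2\sigma^2}\le110\rho^2.
\end{equation}

\medskip\noindent\textbf{Limits of subspaces.} Let $\mathcal F_u=\operatorname{span}(Z_1,\ldots,Z_u)$, and let $A\subseteq P\cup\{Y\}$. We claim that, as $\varepsilon\to0$, $E_A\to\mathcal F_{|A|}$ if $|A|\le\eta$, and $E_A\to\mathcal F_\eta\oplus\R d_A$ if $|A|=\eta+1$, where
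\begin{equation}\label{eq:table}
d_A=\begin{cases}
Z_{\eta+1}&\text{if $A\subseteq P$ is free},\\
Z_{\eta+1}+\ip\omega N&\text{if $A\subseteq P$ supports the word $\omega$},\\
Z_{\eta+1}+\ip\beta N+\sigma N_0&\text{if $A=U\cup\{Y\}$ with $U$ free},\\
\ip{\beta-\omega}N+\sigma N_0&\text{if $A=\supp\omega\cup\{Y\}$ for a word $\omega$}.
\end{cases}
\end{equation}

Let $U$ be free with $|U|=u$. Invert the fixed matrix formed by $a_1,\ldots,a_u$ on $U$. Since $\Lambda_{j+1}/\Lambda_j=1/\Lambda_{\eta+1}=\varepsilon^{2\eta+1}$ and $\Xi$ has norm $O(\varepsilon^{-\eta})$, the space $E_U$ contains vectors $\widetilde Z_j=Z_j+O(\varepsilon^{\eta+1})$ for $j\le u$. This proves the claim for free sets, and it gives
\begin{equation}\label{eq:cancel}
\Xi-\sum_{j\le u}\alpha_j\widetilde Z_j=\sum_{j>u}\alpha_jZ_j+O(\varepsilon).
\end{equation}

Any other set $A$ with $|A|=u+1\le\eta$ either contains $Y$ or is the support of a word $\omega$. It has a free subset of size $u$. Subtract $\sum_{j\le u}\alpha_j\widetilde Z_j$ from $Y$ or from $\ip\omega X$. By \eqref{eq:relation} and \eqref{eq:cancel}, the result is $\alpha_{u+1}(Z_{u+1}+O(\varepsilon))$, as required.

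In the second and third lines of \eqref{eq:table}, $A$ has a free subset of size $\eta$; in the second line, remove a point of $\supp\omega$. The same subtraction with $u=\eta$ leaves $d_A+O(\varepsilon)$. In the fourth line, $E_{\supp\omega}\to\mathcal F_\eta$ and $Y-\ip\omega X=d_A$. The claim follows.

\medskip\noindent\textbf{Edge strengths.} Let $(i,j)$ be a pair inside $P$, or a pair with $i\in\supp\beta$ and $j=Y$. If $|U|<\eta$, the claim shows that $|\rho_{ij|U}|\to1$. If $|U|=\eta$, the limit is the absolute cosine between $d_{U\cup\{i\}}$ and $d_{U\cup\{j\}}$. By \eqref{eq:words}, the squared norms are at most $2.1$ in the first two lines of \eqref{eq:table}, and at most $\sigma^2+2.2$ in the last two. There are three cases.
\begin{itemize}
\item If $U\cup\{i,j\}\subseteq P$, the inner product is at least $1$. The cosine is at least $1/2.1$.
\item Suppose $Y\in U$. By \eqref{eq:words}, $\ip\beta{\beta-\omega}\ge0$ and $\ip{\beta-\omega}{\beta-\omega'}\ge-0.2$ for all words $\omega,\omega'$. The cosine is at least $(\sigma^2-0.2)/(\sigma^2+2.2)\ge1/4$.
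\item Suppose $j=Y$. If $U$ is free, the inner product is at least $1$. If $U=\supp\omega$, then $\omega\ne\beta$ because $i\notin U$, and the inner product is $\ip\omega{\beta-\omega}\le-0.35$. In both cases the absolute cosine is at least $0.35/\sqrt{2.1(\sigma^2+2.2)}>1/(10\sigma)=\rho$.
\end{itemize}
There are finitely many choices of $\beta,i,j,U$. We can thus fix $\varepsilon$ so that all these partial correlations are strictly larger than $\rho$ in magnitude.

\medskip\noindent\textbf{The graphs.} Add $\xi\mathbf1\mathbf1^\top$ to the precision matrix $\Theta_X$ of $X$, keeping the conditional law of $Y$ given $X$. For small $\xi>0$, the strict inequalities persist and the divergences in \eqref{eq:KL} stay below $120\rho^2$. The $P\times P$ block of the joint precision matrix is $\Theta_X+\xi\mathbf1\mathbf1^\top+\beta\beta^\top/\sigma^2$. Outside a finite set of values of $\xi$, it has no zero entry for any $\beta\in\mathcal B$. The entry for $(k,Y)$ is $-\beta_k/\sigma^2$.

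The graph is therefore $K_P$, with $Y$ joined to $\supp\beta$. This set has $s$ elements and separates $Y$ from every non-neighbor. We have obtained at least $Q^{m/4}$ members of $\mathcal C(p,s,s,\rho)$ with distinct graphs. Since $\frac m4\log Q\ge6\log2$, \eqref{eq:fano} gives
\[
120\,n^*\rho^2\ge\frac m8\log Q.
\]
Finally $m\ge s/3$ and $Q\ge p/(2s)\ge\sqrt{p/s}$, which proves part (ii). \qed

\end{document}
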